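# Simple Proofs of Loss Bounds for Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Hussain and Shawe-Taylor (2011) is a generalization bound for convex combinations of $p$ kernels in which $\ln p$ and the margin term are added. It cannot be proved as printed: we give an explicit example on which it fails for every sample. We then prove, with smaller constants, the multiplicative bound that its authors later put in its place. The proof quotes only McDiarmid's inequality, once, and handles the kernels through the convexity of $\cosh\sqrt t$. Finally, a rounding argument gives a true additive bound for sparse combinations. This strengthens the other generalization bound of that paper.

## 1 INTRODUCTION

Multiple kernel learning (MKL) uses one sample to choose both a classifier and a combination of $p$ base kernels. Srebro and Ben-David (2006) bounded the cost of the second choice by adding a term of order $p$ to the margin term, up to logarithms. For convex combinations, Cortes et al. (2010) instead multiplied the margin term by $\ln p$, using a combinatorial estimate of moments. Theorem 8 of Hussain and Shawe-Taylor (2011) claimed that it is enough to add $\ln p$.

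The proof of that claim loses a factor $1/\gamma$, where $\gamma$ is the margin, in its third line. Hussain, Shawe-Taylor and Marchand (2011) acknowledged that the proof was flawed and replaced the claim by a multiplicative bound. Their note does not give a counterexample. The necessity of a product can be deduced from later lower bounds for voting classifiers, which use a random construction (Grønlund et al., 2019; see also da Cunha et al., 2026).

Multiplicative bounds now have several proofs. Kloft and Blanchard (2011) give a short one that imports the Khintchine–Kahane moment inequality. Kakade et al. (2012) use strong convexity of block norms. Maurer and Pontil (2012), like the correcting note, apply a further concentration inequality to each base kernel. Maurer et al. (2014) refine this last approach with spectral information, which we do not consider. We replace these tools by a single inequality for two vectors.

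Section 2 summarizes the results and Section 3 fixes notation. Section 4 refutes the printed theorem, Section 5 proves the corrected one, and Section 6 treats sparse combinations. Section 7 concludes.

## 2 OUR CONTRIBUTION

Let $m$ be the sample size and suppose that $\kappa(x,x)\le R^2$ for the kernels in use. We show that the claimed estimation error $\mathcal O\big(\sqrt{(\ln p+R^2/\gamma^2)/m}\big)$ is false for every choice of constants. The statement that we prove at full strength is therefore the corrected theorem, including its dependence on the observed traces and on the empirical ramp loss. For $p\ge2$ our version gives an estimation error of at most

$$\frac{2R}{\gamma}\sqrt{\frac{2\ln(2p)}{m}}+3\sqrt{\frac{\ln(1/\delta)}{2m}} .$$

The simplification is in the part of the proof that concerns kernels. We need no convex hull theorem, no theorem on unions of function classes, no higher moments, and no concentration inequality over the random signs. The classical symmetrization and contraction steps remain, and we prove them in full.

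For linear or convex combinations of $d$ of the kernels we obtain the additive rate $\mathcal O\big(\sqrt{(d\ln(2p)+R^2/\gamma^2)/m}\big)$. This implies Theorem 2 of Hussain and Shawe-Taylor (2011) and removes its $\log m$ factors. It does not use the covering number theorems on which that result rests.

## 3 PRELIMINARIES

The sample $\mathbf z=(z_1,\dots,z_m)$ consists of independent draws $z_i=(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. We write $\sigma_1,\dots,\sigma_m$ for independent uniform signs. As usual, the suprema below are assumed measurable.

**Definition 1.** *A kernel is a function $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps $\mathcal X$ into a real Hilbert space. Its function class is*
$$\mathcal F_\kappa=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le1\}.$$
*For a family $\mathcal C$ of kernels, $\mathcal F_{\mathcal C}=\bigcup_{\kappa\in\mathcal C}\mathcal F_\kappa$.*

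The class $\mathcal F_\kappa$ does not depend on the choice of $\phi$. Given base kernels $\mathcal K=\{\kappa_1,\dots,\kappa_p\}$ with feature maps $\phi_1,\dots,\phi_p$, put

$$\mathcal K_{\rm con}=\Big\{\sum_j\eta_j\kappa_j:\eta_j\ge0,\ \sum_j\eta_j=1\Big\},\qquad T=\max_{1\le j\le p}\sum_{i=1}^m\kappa_j(x_i,x_i).$$

The true error and the empirical margin error are

$$\mathrm{err}(f)=\Pr_{\mathcal D}\{yf(x)\le0\},\qquad \widehat{\mathrm{err}}^\gamma(f)=\frac1m\big|\{i:y_if(x_i)<\gamma\}\big|.$$

The ramp loss $\ell_f(x,y)=\min\{1,\max\{0,1-yf(x)/\gamma\}\}$ and its sample mean $\hat L(f)$ satisfy

$$\mathrm{err}(f)\le\mathbb E\ell_f,\qquad \hat L(f)\le\widehat{\mathrm{err}}^\gamma(f),\qquad |\ell_f(x,y)-\ell_g(x,y)|\le\frac{|f(x)-g(x)|}{\gamma}.\tag{1}$$

## 4 COUNTEREXAMPLE TO THE ADDITIVE BOUND FOR MKL

We first recall the printed statement.

**Claim** (Hussain and Shawe-Taylor, 2011, Theorem 8). *For $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfy*
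$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+\frac{2\sqrt T}{\gamma m}+11\sqrt{\frac{\ln((p+3)/\delta)}{2m}}.\tag{2}$$

Our example averages the classical random strategy for the Gale–Berlekamp switching game (Alon and Spencer, 2008, Section 2.5).

**Theorem 1.** *Let $n\ge1601$ be odd, $m=(n^2-1)/2$ and $\gamma=1/\sqrt{2n}$. There are a distribution and $p=4^{n-1}$ kernels with $\kappa_j(x,x)=1$ such that, for every sample, some $f\in\mathcal F_{\mathcal K_{\rm con}}$ has*
$$\widehat{\mathrm{err}}^\gamma(f)=0\qquad\text{and}\qquad\mathrm{err}(f)>\tfrac12 .$$
*For every $\delta\in[2^{-n},1)$, inequality (2) then fails with probability one.*

*Proof.* Let $x$ be uniform on $\mathcal X=\{1,\dots,n\}^2$ and let $y=+1$. For $r,s\in\{\pm1\}^n$ put $h_{r,s}(a,b)=r_as_b$. The base kernels are the functions $h_{r,s}(x)h_{r,s}(x')$, of which $4^{n-1}$ are distinct.

Given the sample, let $g=+1$ on the sampled points and $g=-1$ elsewhere. With $r$ uniform, define
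$$s(r)_b=\operatorname{sign}\sum_{a=1}^n r_a\,g(a,b),\qquad f=\mathbb E_r\,h_{r,s(r)} .$$
Consider the feature map $\phi(x)=\big(r\mapsto h_{r,s(r)}(x)\big)$ into $L^2$ of the uniform measure. Its kernel is an average of base kernels, and $f(x)=\langle\mathbf 1,\phi(x)\rangle$ with $\|\mathbf 1\|=1$. Hence $f\in\mathcal F_{\mathcal K_{\rm con}}$.

For fixed $b$, the variables $\tau_a=r_ag(a,b)$ are independent uniform signs. Writing $n=2k+1$, we get
$$g(a,b)f(a,b)=\mathbb E\Big[\tau_a\operatorname{sign}\sum_{a'}\tau_{a'}\Big]=\Pr\Big\{\sum_{a'\ne a}\tau_{a'}=0\Big\}=\binom{2k}{k}4^{-k}\ge\frac1{2\sqrt k}>\gamma .$$
The second equality holds because $\tau_a$ affects the majority only when the other signs tie. The binomial estimate holds because $\sqrt k\binom{2k}{k}4^{-k}$ increases from $1/2$.

So $f$ has margin above $\gamma$ on the sample and errs at every other point, giving $\mathrm{err}(f)\ge1-m/n^2>1/2$. Since $T=m$ and $(p+3)/\delta\le8^n$, the right side of (2) is at most
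$$\big(4+11\sqrt{\ln8}\big)\sqrt{\frac n{n^2-1}}<\frac{20}{\sqrt{n-1}}\le\frac12 .\qquad\square$$

In this example $(\ln p+1/\gamma^2)/m=\mathcal O(1/n)$, so neither larger constants nor powers of $\log m$ can repair (2). By contrast, $(\ln p)/(\gamma^2m)$ tends to a positive constant. The multiplicative bound that follows is therefore tight here up to a constant factor.

## 5 RADEMACHER COMPLEXITY BOUND FOR MKL

The corrected statement is the following.

**Theorem 2** (Hussain, Shawe-Taylor and Marchand, 2011). *Let $\gamma>0$ and $\delta\in(0,1)$, and let the kernels be scaled so that $T\le m$. With probability at least $1-\delta$, all $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfy*
$$\mathrm{err}(f)\le\hat L(f)+\frac1\gamma\bigg[\frac{2\sqrt T}m+\sqrt{\frac{8\ln p}m}\bigg]+3\sqrt{\frac{\ln(2/\delta)}{2m}} .$$

The scaling is implicit in the note, whose proof takes the functions to be bounded by 1. It cannot be dropped: multiply the kernels in Theorem 1 by $2n$, take $\gamma=1$, and let $n$ grow. Our version will hold at every scale. The only result we quote for it is the bounded differences inequality.

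**Theorem 3** (McDiarmid, 1989). *Let $F$ be a function of $m$ independent random variables that changes by at most $c$ when any one of them is changed. Then, with probability at least $1-\delta$,*
$$F\le\mathbb EF+c\sqrt{m\ln(1/\delta)/2}.$$

All dependence on $p$ comes from the next lemma. Taking $\cosh$ of a norm is a device from the theory of vector-valued martingales (Pinelis, 1994). For random signs it needs only convexity. The passage to a maximum is the one in the finite class lemma of Massart (2000). Put
$$c_1=1,\qquad c_p=\sqrt{2\ln(2p)}\quad(p\ge2).$$

**Lemma 1.** *For a fixed sample, the vectors $S_j=\sum_i\sigma_i\phi_j(x_i)$ satisfy $\mathbb E_\sigma\max_j\|S_j\|\le c_p\sqrt T$.*

*Proof.* If $p=1$ or $T=0$, use $\mathbb E\|S_j\|^2\le T$. Otherwise, take any vectors $u,v$, with norms $a,b$. The two numbers $\|u\pm v\|^2$ lie in the interval $[(a-b)^2,(a+b)^2]$ and have the same sum as its endpoints. Since $\cosh\sqrt t=\sum_kt^k/(2k)!$ is convex for $t\ge0$,
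$$\frac{\cosh\|u+v\|+\cosh\|u-v\|}2\le\frac{\cosh(a+b)+\cosh(a-b)}2=\cosh\|u\|\,\cosh\|v\|.\tag{3}$$
For $\lambda>0$ we now apply Jensen's inequality, then (3) to one sign at a time, and then $\cosh t\le e^{t^2/2}$:
$$e^{\lambda\mathbb E\max_j\|S_j\|}\le2\sum_j\mathbb E\cosh\|\lambda S_j\|\le2\sum_j\prod_i\cosh\|\lambda\phi_j(x_i)\|\le2p\,e^{\lambda^2T/2}.$$
Take logarithms and set $\lambda=c_p/\sqrt T$. $\square$

We can now prove the main bound. The first step is the symmetrization of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002), with concentration applied to a difference as in Bartlett et al. (2002). The second is the contraction principle of Ledoux and Talagrand (1991), argued as in Meir and Zhang (2003).

**Theorem 4.** *For any $p$ base kernels, $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F_{\mathcal K_{\rm con}}$ satisfy*
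$$\mathrm{err}(f)\le\hat L(f)+\frac{2c_p\sqrt T}{\gamma m}+3\sqrt{\frac{\ln(1/\delta)}{2m}} .$$
*In particular, $\hat L(f)$ may be replaced by $\widehat{\mathrm{err}}^\gamma(f)$, and if $\kappa_j(x,x)\le R^2$ for all $j$ and $x$, then $T$ may be replaced by $mR^2$.*

*Proof.* With suprema over $\mathcal F_{\mathcal K_{\rm con}}$, let
$$\Phi(\mathbf z)=\sup_f\sum_i\big(\mathbb E\ell_f-\ell_f(z_i)\big),\qquad\Psi(\mathbf z)=\mathbb E_\sigma\sup_f\sum_i\sigma_i\ell_f(z_i).$$
Let $\mathbf z'$ be an independent copy of $\mathbf z$. Swapping $z_i$ with $z_i'$ preserves the joint law, so
$$\mathbb E\Phi\le\mathbb E\sup_f\sum_i\big(\ell_f(z_i')-\ell_f(z_i)\big)=\mathbb E\sup_f\sum_i\sigma_i\big(\ell_f(z_i')-\ell_f(z_i)\big)\le2\,\mathbb E\Psi .$$
Changing one $z_i$ moves each of $\Phi$ and $\Psi$ by at most 1. Theorem 3 applied to $\Phi-2\Psi$ gives, with probability at least $1-\delta$,
$$\Phi\le2\Psi+3\sqrt{m\ln(1/\delta)/2}.\tag{4}$$

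Next fix $\mathbf z$. For any bounded real function $A$ on the class,
$$\begin{aligned}2\,\mathbb E_{\sigma_i}\sup_f\big[A(f)+\sigma_i\ell_f(z_i)\big]&=\sup_{f,g}\big[A(f)+A(g)+\ell_f(z_i)-\ell_g(z_i)\big]\\&\le\sup_{f,g}\big[A(f)+A(g)+|f(x_i)-g(x_i)|/\gamma\big]\\&=2\,\mathbb E_{\sigma_i}\sup_f\big[A(f)+\sigma_if(x_i)/\gamma\big].\end{aligned}$$
The second line uses (1). In the third, symmetry in $f$ and $g$ removes the absolute value. Apply this for $i=1,\dots,m$ in turn, with the other signs fixed and $A$ the sum of the other terms. The result is
$$\gamma\Psi\le\mathbb E_\sigma\sup_f\sum_i\sigma_if(x_i).$$

Finally, let $f=\langle w,\phi(\cdot)\rangle$, where $\|w\|\le1$ and $\phi$ is a feature map of $\sum_j\eta_j\kappa_j$. By Cauchy–Schwarz and expansion of the squared norm,
$$\sum_i\sigma_if(x_i)\le\Big\|\sum_i\sigma_i\phi(x_i)\Big\|=\Big(\sum_j\eta_j\|S_j\|^2\Big)^{1/2}\le\max_j\|S_j\| .$$
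Lemma 1 gives $\Psi\le c_p\sqrt T/\gamma$. Substitute this in (4) and use $\mathrm{err}(f)\le\hat L(f)+\Phi/m$. $\square$

Theorem 4 implies Theorem 2, because $c_p\le1+\sqrt{2\ln p}$. For $p\ge2$ it also implies the bound of Cortes et al. (2010), which has the larger quantity $\frac{23}{22}e\lceil\ln p\rceil$ in place of $c_p^2$.

The earlier proof of Theorem 2 also needs symmetrization and contraction. In addition it uses a convex hull representation, a union theorem and a trace bound, and it invokes bounded differences three times (twice within the general bound that it quotes). Here these become one use of Theorem 3, one line of Cauchy–Schwarz, and Lemma 1. Compared with Kloft and Blanchard (2011), inequality (3) replaces the whole Khintchine–Kahane inequality. It also gives the leading constant 2 in $c_p^2$, which Theorem 2 requires and their bound does not reach.

Theorem 4 also recovers two valid cases of the printed bound (2).

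* **Selecting one kernel.** For the plain union $\mathcal F_{\mathcal K}=\bigcup_j\mathcal F_{\kappa_j}$, apply the case $p=1$ to each kernel with confidence parameter $\delta/p$. This gives (2) with 3 in place of 11.
* **Large margins.** For $\mathcal F_{\mathcal K_{\rm con}}$, the bound of Theorem 4 implies (2) whenever $T\le7\gamma^2m$. This follows from $c_p\le1+\sqrt{2\ln p}$ and the Cauchy–Schwarz estimate $\sqrt{112\ln p}+3\sqrt{\ln(1/\delta)}\le11\sqrt{\ln(p/\delta)}$.

## 6 ADDITIVE MARGIN BOUND FOR SPARSE MKL

Let $\mathcal K_d$ be the set of kernels $\kappa$ that are real linear combinations of at most $d$ base kernels and satisfy $\kappa(x,x)\le R^2$ for all $x$. Convex combinations inherit this condition from the base kernels. For linear combinations it is the hypothesis of the covering bound of Srebro and Ben-David (2006), from which the following result was derived. Write $\rho=R/\gamma$.

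**Theorem 5** (Hussain and Shawe-Taylor, 2011, Theorem 2). *With probability at least $1-\delta$, for all $1\le d<p$ and $f\in\mathcal F_{\mathcal K_d}$, the difference $\mathrm{err}(f)-\widehat{\mathrm{err}}^\gamma(f)$ is at most*
$$\sqrt{\frac8m\Big(2+d\log\frac{ep}d+d\log\frac{128em^3\rho^2}d+256\rho^2\log\frac{em}{8\rho}\log(128m\rho^2)+\log\frac p\delta\Big)} .$$

As usual for covering bounds, we read this in the range where the logarithms involving $m$ are at least 1. Outside that range the radicand can be negative.

We keep two ideas from these papers: discretizing the kernel family, and taking a union bound over supports. The difference is that we round each kernel *upwards*. Its function class then only grows, so there is no approximation error to control. The basis used for rounding comes from Auerbach's maximal determinant construction, known in learning theory as a barycentric spanner (Awerbuch and Kleinberg, 2004).

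**Lemma 2.** *For $1\le d\le p$ there is a set $\mathcal N_d$ of at most $(3ep)^d$ kernels, each satisfying $\kappa(x,x)\le2R^2$, such that $\mathcal F_{\mathcal K_d}\subseteq\mathcal F_{\mathcal N_d}$.*

*Proof.* Fix $d$ base kernels, and let $C$ be the part of $\mathcal K_d$ in their span. We may assume $C\ne\{0\}$. The set $C$ is finite dimensional, closed, and bounded by $R^2$ in the supremum norm, so it is compact. Let $q\le d$ be the dimension of its span. Choose $b_1,\dots,b_q\in C$ to maximize the absolute determinant, computed in any fixed basis of that span. By Cramer's rule, every $\kappa\in C$ equals $\sum_ka_kb_k$ with $|a_k|\le1$. Put
$$\kappa'=\sum_{k=1}^q\frac{\lceil da_k\rceil}d\,b_k .$$
Then $\kappa'-\kappa$ is a combination of the $b_k$ with coefficients in $[0,1/d]$, so it is a kernel bounded by $R^2$. Thus $\kappa'$ is a kernel bounded by $2R^2$. Concatenating the feature maps of $\kappa$ and $\kappa'-\kappa$, and padding $w$ with zero, shows that $\mathcal F_\kappa\subseteq\mathcal F_{\kappa'}$. Over all supports, the number of kernels $\kappa'$ is at most
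$$\binom pd(2d+1)^d\le(ep/d)^d(3d)^d=(3ep)^d.\qquad\square$$

**Theorem 6.** *For $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $1\le d\le p$ and $f\in\mathcal F_{\mathcal K_d}$ satisfy*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+\sqrt{\frac{8R^2/\gamma^2}m}+3\sqrt{\frac{d\ln(3ep)+\ln(p/\delta)}{2m}} .$$

*Proof.* The sets $\mathcal N_d$ do not depend on the sample. Apply the single-kernel case of Theorem 4 to each member of $\mathcal N_d$, with $T\le2mR^2$ and confidence parameter $\delta/(p(3ep)^d)$. Summed over all members and all $d$, the failure probabilities total at most $\delta$. $\square$

To deduce Theorem 5, note first that it is trivial in two cases. If $\rho<1$, the margin error is 1. If $d>m$, its bound exceeds 1. Otherwise put $B=d\ln(3ep)+\ln(p/\delta)$. By $(a+b)^2\le3a^2+\frac32b^2$, the square of our estimation error is at most $8(3\rho^2+B)/m$. In Theorem 5 the margin term is at least $256\rho^2$, and the two terms in $d$ sum to
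$$d\log\frac{128e^2pm^3\rho^2}{d^2}\ge d\ln(3ep).$$
Its radicand is therefore at least $8(256\rho^2+B)/m$, as required.

## 7 CONCLUSION

The additive bound of Hussain and Shawe-Taylor (2011) is false for unrestricted convex combinations, even of normalized rank-one kernels. Its corrected, multiplicative form follows from the classical margin argument and the two-vector inequality (3), with better constants than the correction gives. Additivity does hold once $\ln p$ is charged for each active kernel, and upward rounding reduces that statement to the bound for a single kernel.

## References

N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, third edition, 2008.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *STOC*, 2004.

P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

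P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. arXiv:1909.12518, 2019.

Z. Hussain and J. Shawe-Taylor. Improved loss bounds for multiple kernel learning. In *AISTATS*, pages 370–377, 2011.

Z. Hussain, J. Shawe-Taylor, and M. Marchand. A note on improved loss bounds for multiple kernel learning. arXiv:1106.6258, first posted 2011.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012. arXiv:0910.0610.

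M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9:245–303, 2000.

A. Maurer and M. Pontil. Structured sparsity and generalization. *JMLR*, 13, 2012. arXiv:1108.3476.

A. Maurer, M. Pontil, and B. Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. arXiv:1402.1864, 2014.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

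R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, pages 169–183, 2006.
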